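# The Dual Complexity of Instrumental Variable Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-linear instrumental variable (IV) regression can be solved by a saddle-point problem that has no first stage. We determine, for every smooth structural model, how much of this saddle point is unavoidable. We allow any finite sequence of non-degenerate minimization and saddle-point problems, with arbitrary smooth losses and any number of auxiliary parameters. We ask only that it return one scalar feature of the structural function without asymptotic bias near one distribution. The least number of dual variables equals the number of parameters that must be frozen before the model spans a finite-dimensional space. The only exception is a linear model with one extra term containing one non-linear parameter, which needs none. Thus a one-hidden-layer network needs exactly one dual variable for each inner weight and bias, and no finite chain of minimizations handles even a logistic dose-response curve.

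## 1 Introduction

Observational data often mix the effect of a treatment with the reasons for which it was given. A physician may prescribe a higher dose $X$ to a sicker patient, so regressing the outcome $Y$ on $X$ does not reveal the dose-response curve $f$. An instrument $Z$, such as a randomized dosing recommendation, supplies variation in $X$ that is unrelated to the patient's condition.

Two-stage methods first learn how $X$ depends on $Z$ and then fit $f$. For a linear model, the first stage is a short list of conditional means. For a non-linear model, it becomes a conditional density or a conditional mean embedding, even if $f$ has only four parameters. Muandet et al. [1] objected that this solves a harder problem than the one posed, contrary to Vapnik's principle. Their method, DualIV, replaces the first stage by a maximization over a dual function.

That objection concerns the two-stage methods we happen to know. A better loss, a third stage, or a few well-chosen nuisance parameters might remove both the large first stage and the maximization. This seems especially plausible when the target is a single number, such as the effect of raising the dose by one unit.

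In this paper, we settle the question for all smooth models. Let $\nu$ be the least number of coordinates, in any local parametrization, that must be frozen for the remaining functions to span a finite-dimensional space. Apart from one explicit family with $\nu=1$, every finite procedure that recovers even one scalar feature of $f$ contains a stage with at least $\nu$ dual variables. Conversely, a single stage with $\nu$ dual variables recovers all of $f$. A missing dual variable cannot be replaced by any finite number of extra stages or nuisance parameters.

Section 2 describes the setting and earlier work. Section 3 states the classification, and Section 4 constructs procedures that attain it. Section 5 evaluates it on common models, and Section 6 discusses its limits. The proofs are in Appendix A.

## 2 Instrumental variable regression

Let $X\in\mathcal X$, $Y\in\mathbb R$ and $Z\in[m]:=\{1,\dots,m\}$ satisfy

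$$Y=f_\beta(X)+\varepsilon,\qquad \mathbb E[\varepsilon\mid Z]=0, \tag{1}$$

where $\beta$ lies in an open set $\mathcal B\subset\mathbb R^d$. The number $m$ is arbitrary. A method for general instruments must in particular handle those with finitely many values. Throughout, smooth means $C^\infty$.

**Assumption 1.** For each $x$, the map $\beta\mapsto f_\beta(x)$ is smooth. For each $\beta$, the functions $\partial_1f_\beta,\dots,\partial_df_\beta$ are linearly independent.

Write $\Omega=\mathcal X\times\mathbb R$ and $\rho_\beta(x,y)=y-f_\beta(x)$. For a function $\phi$ on $\Omega$, let $P\phi\in\mathbb R^m$ have entries $\mathbb E_P[\mathbf 1\{Z=z\}\phi(X,Y)]$. An *instance* is a pair $(P,\beta)$, with $P$ a finitely supported distribution, such that

$$P\rho_\beta=0,\qquad A:=[P\partial_1\rho_\beta,\dots,P\partial_d\rho_\beta]\ \text{ has rank } d. \tag{2}$$

These are the validity and relevance of the instrument. Instances exist for every $\beta$: put equal mass on the points $(x_z,f_\beta(x_z),z)$, $z\le d$, where $[\partial_jf_\beta(x_z)]$ is invertible. Section 5 gives a version for distributions with densities.

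For finite $\Omega_0\subset\Omega$, the instances supported in $\Omega_0\times[m]$ form a subset of a Euclidean space. We call a set of instances *open*, or a map on it *continuous*, if this holds within each such subset. A method that works on an open set therefore tolerates small changes in the distribution that keep the instrument valid. It cannot rely on a parametric model for the first stage.

### 2.1 Previous work

Non-linear two-stage methods use series expansions [2], neural density estimates [3], or kernel embeddings [4, 5]. Saddle-point methods build on the dual embedding of Dai et al. [6] and include [1, 7, 8, 9]. Non-linear two-stage least squares [10] can be written in the same form, and generalized empirical likelihood [11] is also a saddle-point problem. This literature provides estimators and statistical rates. It does not determine whether the maximization is necessary.

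**What minimization can express.** Elicitation theory studies which functionals minimize an expected loss [12], and how many auxiliary parameters this requires [13, 14]. A single estimating equation can usually be integrated to a loss [15]. For several equations, symmetry of the Hessian is an obstruction [16], and it creates an efficiency gap between M-estimators and Z-estimators [17]. Recently, Jia [18] showed that a smooth loss for the $n$-th central moment needs $n$ parameters.

These lower bounds concern a single minimization, and sequential procedures can escape them. For example, any central moment is obtained from two scalar minimizations. Our argument also starts from Hessian symmetry, but it applies to arbitrary sequences of saddle-point problems. The distinction between linear and non-linear parameters is familiar from separable least squares [19], where it is a computational device. Here a coordinate-free version of it is the exact obstruction.

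## 3 Dual complexity

### 3.1 Sequential risk optimization

We work with population objectives, so failure to recover a target means asymptotic bias.

**Definition 1 (Procedure).** Let $\mathcal U$ be a non-empty open set of instances. A *procedure* on $\mathcal U$ consists of losses $\ell_t(\theta_1,\dots,\theta_t;x,y,z)$, $t=1,\dots,T$, and a continuous map $\theta=(\theta_1,\dots,\theta_T)$ on $\mathcal U$, with $\theta_t\in\mathbb R^{k_t}$. The losses are smooth in the parameters on open domains. At every instance and for every $t$,

$$\nabla_{\theta_t}\mathbb E_P[\ell_t]=0,\qquad \mathsf H_t:=\nabla^2_{\theta_t}\mathbb E_P[\ell_t]\ \text{ is non-singular}. \tag{3}$$

The *size* of the procedure is $k=\sum_tk_t$. It uses *at most $q$ dual variables* if each $\mathsf H_t$ has at most $q$ negative eigenvalues. It *recovers* $\tau$ if $\tau(\beta)=\psi(\theta)$ on $\mathcal U$ for some function $\psi$.

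Condition (3) is the usual non-degeneracy condition for multi-step estimators. Under it, a chain of minimizations has $q=0$, and a saddle point with $q$ maximizing coordinates has at most $q$ negative eigenvalues. Minimization under $q$ moment constraints is covered through its Lagrangian, under the usual rank and second-order conditions. Every stage may use the outcome and all earlier outputs, and each has its own allowance of $q$ dual variables.

### 3.2 Dual formulation

The DualIV objective with a dual function $u\in\mathbb R^m$ is

$$\Psi(\beta,u)=\mathbb E_P\big[(f_\beta(X)-Y)u_Z-\tfrac12u_Z^2\big]. \tag{4}$$

In [1], the dual function also depends on $Y$. That derivation requires $\mathbb E[f(X)\mid Y,Z]=\mathbb E[f(X)\mid Z]$, which fails in general, so we use the form (4), as in [7, 8]. Our lower bounds allow any dependence on $Y$.

Restrict $u$ to $d$ instrument values whose rows in $A$ form an invertible matrix $A_0$. The pair $(\beta,0)$ is then a saddle point. Its Hessian has a zero $\beta$-block and off-diagonal block $-A_0$, so it has $d$ eigenvalues of each sign. Hence size $2d$ and $d$ dual variables always suffice.

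### 3.3 Counting non-linear parameters

**Definition 2 (Non-linear dimension).** A *chart of type* $(s,N)$ is a diffeomorphism $(a,w)\mapsto\beta$ from an open box in $\mathbb R^{d-s}\times\mathbb R^s$ onto an open subset of $\mathcal B$ such that

$$\dim\operatorname{span}\{f_{(a,w)}:a\}\le N\quad\text{for every }w.$$

The *non-linear dimension* $\nu$ is the least $s$ for which a chart with finite $N$ exists. The model is *elementary* if, in some chart with $s=1$,

$$f_{(a,w)}\in V_0+\mathbb R\,h_w \tag{5}$$

for a fixed finite-dimensional space $V_0$ and some functions $h_w$.

We call the sets of constant $w$ *slices*. A chart of type $(d,1)$ always exists, so $\nu\le d$. Models with $\nu=0$ are elementary, and elementary models have $\nu\le1$. Both notions concern the most favourable part of $\mathcal B$. To study a particular region, replace $\mathcal B$ by that region.

### 3.4 Theoretical analysis

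Fix a smooth target $\tau:\mathcal B\to\mathbb R$ whose gradient does not vanish. It could be one coordinate of $\beta$, or a treatment effect $f_\beta(x_1)-f_\beta(x_0)$. Let $q^*$ be the least $q$ such that, for some $m$ and $\mathcal U$, a procedure with at most $q$ dual variables recovers $\tau$.

**Theorem 3 (Classification).** *Under Assumption 1,*

$$q^*=\begin{cases}0&\text{if the model is elementary},\\ \nu&\text{otherwise}.\end{cases}$$

*The same number of dual variables suffices to recover all of $\beta$.*

The theorem follows from Propositions 6 and 7 below and the following lower bound.

**Theorem 4.** *Suppose that a procedure of size $k$ with at most $q$ dual variables recovers $\tau$.*

*(a) The model has a chart of type $(s,N)$ with $s\le\max(q,1)$ and $N\le\binom{dk}{d}$.*

*(b) If $q=0$, the model is elementary.*

The set $\mathcal U$ may be arbitrarily small, and its instruments may be as strong and as numerous as we like. A procedure with fewer than $q^*$ dual variables is therefore biased on a dense set of instances. This set is also open if the read-out $\psi$ is continuous.

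**Corollary 5.** *If the model is not elementary, every procedure that recovers $\tau$ has a stage with at least $\nu$ Hessian eigenvalues of each sign. In particular, if $\nu=d\ge2$, DualIV has both the least possible size and the least possible number of dual variables.*

Indeed, on an open set where the signatures are constant, we can change the sign of each loss so that its negative eigenvalues are no more numerous than its positive ones. Theorem 3 then applies.

The idea behind Theorem 4 is to examine the first stage that reveals anything about $\beta$. Its loss consists of $m$ functions of $(x,y)$, one per instrument value. Along certain directions, each of these functions changes by a multiple of the same residual $\rho_\beta$. We combine two such directions so that one function stays fixed. The residual is then confined to that function's tangent space, which is fixed and has dimension at most $k$. The Hessian signature gives at least $d-\max(q,1)$ independent directions along which the residual is confined in this way. Their flows sweep out the slices of a chart.

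## 4 Reduced DualIV

To attain the bound, we regress on the instrument for the linear coordinates and dualize only the non-linear ones.

Take a chart of type $(s,N)$. Near any $w_0$ in a dense open set, we can write

$$\rho_{(a,w)}=\sum_{j=1}^{N'}\kappa_j(a,w)\,\phi_{j,w},\qquad N'\le N+1, \tag{6}$$

with $\kappa$ and $\phi$ smooth in the parameters. Fix a reference instance $(P_0,(a_0,w_0))$ and keep $d$ instrument values. Let $\varphi_w$ be the $d\times N'$ matrix with entries $\mathbf 1\{Z=z\}\phi_{j,w}(X,Y)$. Put $M_P(w)=\mathbb E_P[\varphi_w]$ and $M_0=M_{P_0}$.

The moment equations read $M\kappa(a,w)=0$ with $M=M_P(w)$. Solve $d-s$ of them for $a=\alpha(M,w)$. Substitution in the others leaves $s$ equations $R(M,w)=0$. With $u\in\mathbb R^s$, define

$$\ell(M,w,u)=\tfrac12\|\varphi_w-M\|^2-\tfrac12\|\varphi_w-M_0(w)\|^2+u^\top\big\{R(M,w)+\partial_MR(M,w)[\varphi_w-M]\big\}. \tag{7}$$

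The last term uses Savage's device of representing a function of a mean by its tangent planes [20].

**Proposition 6.** *For a suitable choice of the $d$ instrument values, (7) defines a one-stage procedure near the reference instance. It has $s$ dual variables and size at most $d(N+1)+2s$, and it recovers $\beta$.*

For an elementary model, a preliminary regression can find an instrument orthogonal to the whole linear part. This leaves one equation in one unknown, which can be integrated to a loss.

**Proposition 7.** *If the model is elementary, at most three minimizations recover $\beta$ on some non-empty open set of instances.*

These results also control the size. For $1\le q\le d$, let $N_q$ be the least $N$ among charts with $s\le q$. Let $k_q$ be the least size of a procedure with at most $q$ dual variables that recovers $\tau$. Since $\binom{dk}{d}\le(3k)^d$,

$$\tfrac13N_q^{1/d}\le k_q\le d(N_q+1)+2q. \tag{8}$$

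## 5 Examples

Table 1 evaluates Theorem 3 on standard models. In the power and tanh models, the coefficients $a_j$, $j\ge1$, are non-zero, as are the exponent and the slopes. Hidden units are distinct up to sign. The sinusoid has non-zero amplitude and $w>0$.

**Table 1:** The exact number of dual variables.

| Model | $d$ | $\nu$ | $q^*$ |
|---|---|---|---|
| Linear, $\sum_j a_j\phi_j(x)$ | $d$ | 0 | 0 |
| Power, $a_0+a_1x^w$, $x>0$ | 3 | 1 | 0 |
| Sinusoid, $a_1\cos wx+a_2\sin wx$ | 3 | 1 | 1 |
| Logistic curve, $a_0+a_1\tanh(vx+b)$ | 4 | 2 | 2 |
| Network, $a_0+\sum_{j=1}^Ka_j\tanh(v_j^\top x+b_j)$, $x\in\mathbb R^{d_x}$ | $K(d_x+2)+1$ | $K(d_x+1)$ | $K(d_x+1)$ |
| Exponential index, $\exp(\beta^\top x)$, $x\in\mathbb R^d$, $d\ge2$ | $d$ | $d$ | $d$ |

Each non-linear model is built from a linearly independent dictionary. For networks, non-constant tanh units that are distinct up to sign are independent together with the constant function [21]. Assumption 1 holds for such networks when the output weights are non-zero [22]. Both facts are routine for the other rows.

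A slice with finite-dimensional span can involve only finitely many dictionary elements. By continuity, the inner parameters are constant on it. Freezing these parameters also suffices, which gives the values of $\nu$. If the sinusoid were elementary, $V_0$ would meet $\operatorname{span}(\cos wx,\sin wx)$ non-trivially for infinitely many $w$, which is impossible.

**Continuous data and other residuals.** The proof of Theorem 4 uses only that $\rho_\beta$ is a function on some set $\Omega$, is smooth in $\beta$, and takes both signs. Charts are then defined through $\rho$. We may thus take $\Omega$ to be the set of non-degenerate Gaussian laws of $(X,Y)$ and replace each function by its expectations. This gives the lower bound on Gaussian mixtures, and it admits non-smooth losses whose Gaussian expectations are smooth.

For example, IV quantile regression [23] at level $\gamma\in(0,1)$ has residual $\mathbf 1\{y\le\beta^\top x\}-\gamma$. These functions jump across distinct hyperplanes, so they are linearly independent. Their Gaussian expectations determine them almost everywhere and are therefore independent too. Hence $d\ge2$ endogenous regressors require $d$ dual variables, although the quantile function is linear.

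## 6 Conclusion

Outside the elementary models, a finite procedure for IV regression must contain a saddle point, and its least number of dual variables is the non-linear dimension of the model. This turns the criticism of two-stage methods in [1] into a theorem about every procedure in Definition 1. Asking for only one causal effect does not lower the requirement.

The result concerns exact recovery by non-degenerate stages whose losses involve one observation at a time. It does not exclude growing sieves, iterations run to convergence, or losses on pairs of observations. It uses the moment restriction (1), rather than full independence of $\varepsilon$ and $Z$. The constructions of Section 4 are local and need a reference distribution. Questions that remain include (i) the exact size in (8), (ii) the best bias attainable with too few dual variables, and (iii) systems of several structural equations.

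## Broader impact

This work is theoretical. It identifies when replacing an adversarial IV estimator by a fixed pipeline of regressions introduces a bias that more data will not remove.

## A Proofs

Let $\mathcal V$ be the space of real functions on $\Omega$. A function of one observation is an element $e\in\mathbb R^m\otimes\mathcal V$. Its *row* $e^z\in\mathcal V$ is its restriction to $Z=z$, so $(c\otimes\phi)^z=c_z\phi$. For a finitely supported signed measure $v$, write $\langle v,e\rangle$ for the integral of $e$. Then $\langle v,c\otimes\phi\rangle=c^\top v\phi$. Maps into $\mathcal V$ are differentiated pointwise, and vector fields act as directional derivatives.

We use two standard facts.

- The span of finitely many smooth $\mathcal V$-valued maps has lower semi-continuous dimension, which is therefore locally constant on a dense open set. There, any smooth map into the span is locally a smooth combination of the generators, by Cramer's rule at finitely many points. Kernels, images and intersections formed from such spans thus become smooth vector bundles on a smaller non-empty open set. We call passing to such a set *shrinking*, and we do it finitely many times.
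- If the derivatives of a finite spanning set along a curve are smooth combinations of that set, then the span is constant along the curve. This follows by solving the linear differential equation.

### A.1 Reduction to a manifold

Consider a procedure as in Theorem 4. Let $g_t=\nabla_{\theta_t}\ell_t$, evaluated at the output of the procedure. Let $E_t\subset\mathbb R^m\otimes\mathcal V$ be the span of the components of $g_1,\dots,g_t$, with $E_0=0$. This space has dimension at most $k$ and depends only on $\theta_{\le t}$. By (3), $\langle P,E_T\rangle=0$.

The space $G=E_T+\mathbb R^m\otimes\rho_\beta$ has dimension at most $k+m$. Choose an instance $(P_0,\beta_0)\in\mathcal U$ that maximizes this dimension. Choose a finite $\Omega_0$ such that:

- $P_0$ is supported in $\Omega_0\times[m]$;
- restriction to $\Omega_0\times[m]$ is injective on $G$;
- $\rho_{\beta_0}$ takes both signs on $\Omega_0$.

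By lower semi-continuity and maximality, restriction is injective on $G$ at all nearby instances supported in $\Omega_0\times[m]$. Some of these have full support. Indeed, there is a strictly positive distribution $Q$ on that set with $Q\rho_{\beta_0}=0$, and we can mix a little of it into $P_0$.

We now allow unnormalized positive weights $p$ on $\Omega_0\times[m]$, extending $\theta$ by scale invariance. Since $\rho\ne0$ on $\Omega_0$, the equation $p\rho_\beta=0$ defines a manifold. Let $\mathcal M$ be a small open piece of it near such a full-support instance. Since $A$ has rank $d$, we may identify its points with $p$. Its tangent vectors are the signed weights $v$ with $v\rho\in\operatorname{ran}A$, and

$$v\rho=-A\,\mathrm d\beta(v). \tag{9}$$

In particular, $\beta$ is a submersion on $\mathcal M$. The map $\theta$ is smooth by (3) and the implicit function theorem.

Put $F_t=\ker\mathrm d\theta_{\le t}$, with $F_0=T_p\mathcal M$. Differentiating (3) along $v\in F_{t-1}$ gives

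$$\langle v,g_t\rangle=-\mathsf H_t\,\mathrm d\theta_t(v), \tag{10}$$

where $\mathsf H_t$ is now computed with weights $p$. By induction, $F_t=\{v\in T_p\mathcal M:\langle v,E_t\rangle=0\}$.

On the finite support, the annihilator of $T_p\mathcal M$ is $\{c\otimes\rho:A^\top c=0\}$. Finite-dimensional duality and injectivity of restriction therefore give

$$e\in G,\ \langle F_t,e\rangle=0\quad\Longrightarrow\quad e\in E_t+\{c\otimes\rho:A^\top c=0\}. \tag{11}$$

The conclusion is an identity of functions on the whole sample space.

### A.2 The first informative stage

Shrink $\mathcal M$ so that all $F_t$ and $B_t:=\mathrm d\beta(F_t)$ have constant dimension. Then $F_t$ is the tangent bundle of the level sets of $\theta_{\le t}$. We have $B_0=\mathbb R^d$. Since $\tau$ is constant on level sets of $\theta$, we also have $B_T\subset(\nabla\tau)^\perp$.

From now on, $t$ is the first index with $B_t\ne\mathbb R^d$. Write $F=F_{t-1}$ and $E=E_{t-1}$, and let $\equiv$ denote equality modulo $E$. The map $D=\mathrm d\beta|_F$ is surjective. Let $\Lambda(p)=\ell_t(\theta_{\le t}(p);\cdot)$. By (10), the symmetric form

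$$H(v,v'):=\mathrm d\theta_t(v)^\top\mathsf H_t\,\mathrm d\theta_t(v'),\qquad v,v'\in F,$$

equals $-\langle v',\mathrm d\Lambda(v)\rangle$. We also regard $H$ as a map $F\to F^*$.

A subspace on which the form $\mathsf H_t$ vanishes meets its positive eigenspace only at zero. Hence, for a subspace $I\subset F$,

$$H|_{I\times I}=0\quad\Longrightarrow\quad\dim\mathrm d\theta_t(I)\le q. \tag{12}$$

Define

$$\mathcal D=\{(v,c)\in F\times\mathbb R^m:\mathrm d\Lambda(v)\equiv c\otimes\rho\},\qquad \Gamma=\{(Dv,A^\top c):(v,c)\in\mathcal D\}.$$

Let $C$ be the projection of $\mathcal D$ to $\mathbb R^m$. After shrinking, all three are smooth bundles.

**Lemma 8.** *We have $\Gamma=\{(Dv,\bar c):v\in F,\ \bar c\in\mathbb R^d,\ Hv=D^\top\bar c\}$, and $\dim\Gamma=d$.*

*Proof.* By (9), for $v,v'\in F$,

$$\langle v',\mathrm d\Lambda(v)-c\otimes\rho\rangle=-H(v,v')+(A^\top c)^\top Dv'.$$

Thus $(v,c)\in\mathcal D$ implies $Hv=D^\top A^\top c$. Conversely, suppose $Hv=D^\top\bar c$ and choose $c$ with $A^\top c=\bar c$. By (11), changing $c$ by an element of $\ker A^\top$ gives $(v,c)\in\mathcal D$.

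The dimension count is the usual one for linear symplectic reduction. Since $H$ is symmetric, $\operatorname{ran}H+\operatorname{ran}D^\top$ is the annihilator of $\ker H\cap\ker D$. The solutions $(v,\bar c)$ therefore form a space of dimension $d+\dim(\ker H\cap\ker D)$. On this space, the map $(v,\bar c)\mapsto(Dv,\bar c)$ has kernel $(\ker H\cap\ker D)\times\{0\}$. ∎

### A.3 Flat vector fields

Call a smooth vector field on $\mathcal M$ *$n$-flat* if, along each integral curve, $\rho$ stays in a subspace of $\mathcal V$ of dimension at most $n$.

**Lemma 9.** *(i) After shrinking, every section of $F_t$ is $k$-flat.*

*(ii) Suppose that the coordinate $c_z$ is a non-zero functional on every fibre of $\mathcal D$. If $(\xi,c)$ is a section of $\mathcal D$ with $c_z=0$, then $\xi$ is $k$-flat.*

*Proof.* (i) Choose $c_0$ such that $A^\top c_0$ is non-zero and orthogonal to $B_t$. By (9), $c_0\otimes\rho$ annihilates $F_t$. By (11), $c\otimes\rho\in E_t$ for some $c\ne0$. After shrinking, we can choose $c$ smoothly, with one fixed coordinate $c_z$ nowhere zero. Then $\rho$ lies in the space $E_t^z$ of $z$-th rows of $E_t$. This space has dimension at most $k$ and is constant along $F_t$.

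(ii) Put

$$\mathcal E=E^z+\mathrm d\Lambda^z(F)\subset E_t^z.$$

This space has dimension at most $k$. It contains $\rho$, because some element of $\mathcal D$ has $c_z\ne0$.

Work on a level set of $\theta_{<t}$, where $E^z$ is fixed. For every vector field $\eta$ tangent to this level set,

$$\xi(\eta\Lambda^z)=[\xi,\eta]\Lambda^z+\eta(\xi\Lambda^z).$$

The bracket is again tangent to the level set. The map $\xi\Lambda^z$ takes values in $E^z$, so its derivative does too. Let $\eta$ run through a local frame. The functions $\eta\Lambda^z$, together with a fixed basis of $E^z$, then satisfy a linear differential equation along $\xi$. Their span $\mathcal E$ is constant on each integral curve. ∎

The next lemma passes from separate directions to a whole slice. The fields need not commute.

**Lemma 10.** *Let $\xi_1,\dots,\xi_l$ be $n$-flat on an open subset of $\mathcal M$, with $\mathrm d\beta(\xi_1),\dots,\mathrm d\beta(\xi_l)$ linearly independent. Then there is a chart of type $\big(d-l,\binom{dn}{d}\big)$ whose range lies in $\beta(\mathcal M)$.*

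*Proof.* If $\xi$ is $n$-flat, then $\rho,\xi\rho,\dots,\xi^n\rho$ are dependent at every point. After shrinking, $\xi^r\rho$ is a smooth combination of $\rho,\dots,\xi^{r-1}\rho$ for some $r\le n$. Solving this equation along the flow $\Phi_a$ of $\xi$ gives

$$\rho(\Phi_ap)=\sum_{j<r}\lambda_j(a,p)\,(\xi^j\rho)(p)$$

for small $a$, with smooth scalar coefficients $\lambda_j$.

Let $J_i(p)$ be the span of all derivatives of $\rho$ on $\mathcal M$ at $p$ of order at most $i$. It does not depend on coordinates. Since $\rho$ factors through $\beta$, we have $\dim J_i(p)\le\binom{d+i}{d}$. Differentiate the last display in $p$. As $\Phi_a$ is a local diffeomorphism, we obtain

$$J_i(\Phi_ap)\subset J_{i+n-1}(p). \tag{13}$$

Choose a smooth family $p(w)$, $w\in\mathbb R^{d-l}$, such that the derivatives of $\beta(p(w))$ at $w=0$ complete the vectors $\mathrm d\beta(\xi_i)$ to a basis. With $\Phi^i$ the flow of $\xi_i$, the map

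$$(a,w)\mapsto\beta\big(\Phi^1_{a_1}\cdots\Phi^l_{a_l}p(w)\big)$$

is a diffeomorphism on a small box. Applying (13) $l$ times shows that $\rho_{(a,w)}\in J_{l(n-1)}(p(w))$ for all $a$. This space has dimension at most $\binom{dn}{d}$. Finally, $f_\beta=-\rho_\beta(\cdot,0)$. ∎

### A.4 Proof of Theorem 4(a)

By Lemma 10, it suffices to find at least $d-\max(q,1)$ fields that are $k$-flat and have independent images under $\mathrm d\beta$. If $C=0$, Lemma 8 gives $\Gamma=\mathbb R^d\times\{0\}$, so the following cases are exhaustive.

*Case 1: $\Gamma=\mathbb R^d\times\{0\}$.* Lemma 8 gives $D(\ker H)=\mathbb R^d$. By (12), $F_t$ has codimension at most $q$ in $\ker H$. Hence $\dim B_t\ge d-q$, and Lemma 9(i) supplies the fields.

*Case 2: $\Gamma\ne\mathbb R^d\times\{0\}$ and $\dim C=1$.* After shrinking, some coordinate $c_z$ is non-zero on every fibre of $C$. The elements of $\mathcal D$ with $c_z=0$ have $c=0$ and form a subbundle of codimension one. Their image in $\Gamma$ has dimension at least $d-1$ and lies in $\mathbb R^d\times\{0\}$. Lemma 9(ii) supplies $d-1$ fields.

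*Case 3: $\dim C\ge2$.* After shrinking, two coordinates $c_z$ and $c_{z'}$ are independent functionals on $\mathcal D$. Thus $\mathcal D=\ker c_z+\ker c_{z'}$. Lemma 9(ii) applies to both summands, so the images of flat fields span the first projection of $\Gamma$. That projection has dimension $d-\dim\Gamma_0$, where $\Gamma_0=\{\bar c:(0,\bar c)\in\Gamma\}$.

To bound $\dim\Gamma_0$, put $I=\{v\in\ker D:Hv\in\operatorname{ran}D^\top\}$. The form $H$ vanishes on $I\times I$. Since $D^\top$ is injective, the vector $\bar c$ in $Hv=D^\top\bar c$ is a linear function of $\mathrm d\theta_t(v)$. By (12), $\dim\Gamma_0\le\dim\mathrm d\theta_t(I)\le q$. We obtain at least $d-q$ fields. ∎

### A.5 Proof of Theorem 4(b)

Let $q=0$. Then $\mathsf H_t$ is positive definite and $\ker H=F_t$. We may assume $\nu\ne0$ and $d\ge2$, since otherwise the model is elementary. Case 1 would give $B_t=\mathbb R^d$, and Case 3 would give $\nu=0$. So Case 2 holds.

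**Step 1: the stage determines the non-linear coordinate.** The fields found in Case 2 lie in $\ker H=F_t$, so $\dim B_t=d-1$. They yield a chart $(a,w)$ of type $(1,N)$. Shrink $\mathcal M$ so that $\beta(\mathcal M)$ lies in its range.

Any smooth lifts to $\mathcal M$ of the fields $\partial/\partial a_i$ are $(N+1)$-flat. If a section of $F_t$ had $\mathrm dw\ne0$ somewhere, Lemmas 9(i) and 10 would give $\nu=0$. Hence $B_t=\ker\mathrm dw$ everywhere.

Choose a local section $(\xi,c)$ of $\mathcal D$ with $\bar c=A^\top c\ne0$. Then $H\xi=D^\top\bar c\ne0$, so $\bar c^\top D\xi=H(\xi,\xi)>0$. On the other hand, $\bar c^\top Dv=H(\xi,v)=0$ for $v\in F_t$. Thus $D\xi\notin B_t$, and we can rescale the section so that $\xi w=1$.

Fix a level set $\mathcal L$ of $\theta_{<t}$, so that $E$ is a fixed space. Locally, $\Theta=\theta_t(\mathcal L)$ is a manifold of dimension at most $k$, and both $w$ and $\Lambda$ descend to it. The map $(\theta_t,a):\mathcal L\to\Theta\times\mathbb R^{d-1}$ is a submersion. After shrinking, it has a smooth right inverse on $\Theta\times\mathcal A$, where $\mathcal A$ is an open box.

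Evaluate $\mathrm d\theta_t(\xi)$ and $c$ along this right inverse. For each $a\in\mathcal A$, we obtain a field $\xi_a$ and a nowhere vanishing map $c_a$ on $\Theta$ such that

$$\xi_aw=1,\qquad \xi_a\Lambda\equiv c_a\otimes\rho_a(w),\qquad\text{where }\rho_a(w):=\rho_{(a,w)}. \tag{14}$$

**Step 2: leading terms.** Let $V$ be the finite-dimensional span of all rows of $E$. With derivatives taken in $w$, put

$$S_j(w)=V+\operatorname{span}\{\rho_a^{(i)}(w):a\in\mathcal A,\ i\le j\}.$$

After shrinking the interval of $w$, the space $S_0$ has constant dimension and is spanned by $V$ and at most $N+1$ of the curves $\rho_a$. Thus $\dim S_j/S_{j-1}\le N+1$. Shrink again so that $S_j$ has constant dimension for $j\le(N+1)(k+1)$.

In this range, differentiation induces surjective linear maps $S_j/S_{j-1}\to S_{j+1}/S_j$. No quotient is zero, since $S_j=S_{j-1}$ would make $S_{j-1}$ constant and give $\nu=0$. The dimensions of the quotients are non-increasing, so $k+1$ consecutive ones agree. Choose $r\ge1$ such that the maps from level $r$ to level $r+k$ are bijective.

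Call a smooth curve $\sigma(w)$ in $\mathcal V$ *admissible* if $\sigma,\dots,\sigma^{(r-1)}$ all lie in $S_{r-1}$. Let $\pi\sigma$ be the class of $\sigma^{(r)}$ in $S_r/S_{r-1}$. Each $\rho_a$ is admissible, and $\pi$ is linear over smooth functions of $w$. If $\pi\sigma=0$ identically, then $\sigma'$ is admissible.

The classes $\pi\rho_a$ span a non-zero space. Fix $a_0$ and shrink so that $\pi\rho_{a_0}$ never vanishes. From now on, write $\xi=\xi_{a_0}$ and $c=c_{a_0}$.

*Claim.* Let $\eta$ be a field on $\Theta$ with $\eta w=0$. Suppose that $\eta\Lambda\equiv\sum_ie_i\otimes\sigma_i(w)$, with smooth $e_i:\Theta\to\mathbb R^m$ and admissible $\sigma_i$. Then $\sum_ie_i\otimes\pi\sigma_i=0$.

To prove it, set $\eta_0=\eta$ and $\eta_{j+1}=[\xi,\eta_j]$. By (14), $\eta_jw=0$ for all $j$, and

$$\eta_{j+1}\Lambda\equiv\xi(\eta_j\Lambda)-(\eta_jc)\otimes\rho_{a_0}.$$

By induction, $\eta_j\Lambda$ equals $\sum_ie_i\otimes\sigma_i^{(j)}$ up to an element of $E$ and terms with derivatives of admissible curves of order less than $j$. For $r\le j\le r+k$, it therefore lies in $\mathbb R^m\otimes S_j$. Its class modulo $\mathbb R^m\otimes S_{j-1}$ is the image of $\sum_ie_i\otimes\pi\sigma_i$ under a bijection. If that sum were non-zero at a point, then $\eta_r\Lambda,\dots,\eta_{r+k}\Lambda$ would be independent there. This contradicts $\dim\Theta\le k$ and proves the claim.

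**Step 3: the fields coincide.** Fix $a\in\mathcal A$ and put $\eta=\xi-\xi_a$. The claim gives $c\otimes\pi\rho_{a_0}=c_a\otimes\pi\rho_a$. Hence $\pi\rho_a=\lambda\,\pi\rho_{a_0}$ and $c_a=c/\lambda$, where $\lambda$ is a smooth, nowhere vanishing function of $w$ alone. With $\sigma=\rho_{a_0}-\rho_a/\lambda$, we have

$$\eta\Lambda\equiv c\otimes\sigma,\qquad\pi\sigma=0. \tag{15}$$

Now apply the claim to $[\xi,\eta]$, which satisfies

$$[\xi,\eta]\Lambda\equiv(\xi c)\otimes\sigma+c\otimes\sigma'-(\eta c)\otimes\rho_{a_0}.$$

This gives $(\eta c)\otimes\pi\rho_{a_0}=c\otimes\pi(\sigma')$, so $\eta c$ is a scalar multiple of $c$ at each point. By (15), $\eta(\eta\Lambda)\equiv(\eta c)\otimes\sigma$ is a multiple of $\eta\Lambda$ modulo $E$. It therefore lies in $E_t$.

Take $p\in\mathcal L$ above the point in question. Since $\langle p,E_t\rangle=0$,

$$0=\langle p,\eta(\eta\Lambda)\rangle=\eta^\top\mathsf H_t\,\eta.$$

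Positive definiteness forces $\eta=0$. By (15), $c\otimes\sigma\in E$, so $\sigma\in V$. We have shown that $\rho_a(w)\in V+\mathbb R\rho_{a_0}(w)$ on an open box. Setting $y=0$ gives (5). ∎

### A.6 Proof of Proposition 6

The dimension $N'$ of $\operatorname{span}\{\rho_{(a,w)}:a\}$ is lower semi-continuous in $w$ and at most $N+1$. It is therefore locally constant on a dense open set. Near $w_0$ in this set, suitable functions $\phi_{j,w}=\rho_{(a_j,w)}$ form a basis, which gives (6).

Choose $d-s$ rows of $A$ that are independent on the $a$-columns, and complete them to $d$ independent rows. The implicit function theorem defines $\alpha$ from the first $d-s$ equations. The Jacobian $\Sigma$ of $w\mapsto R(M_0(w),w)$ at $w_0$ is the corresponding Schur complement, so it is invertible.

The loss (7) is affine in $\varphi_w$. Its expectation is thus obtained by replacing $\varphi_w$ with $M_P(w)$. Under $P_0$, use the coordinate $\Delta=M-M_0(w)$. Taylor's formula gives

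$$\mathbb E_{P_0}[\ell]=\tfrac12\|\Delta\|^2+u^\top\Sigma(w-w_0)+O\big(\|(\Delta,w-w_0,u)\|^3\big).$$

So $(M_0(w_0),w_0,0)$ is a non-degenerate stationary point with exactly $s$ negative eigenvalues. By the implicit function theorem, a unique nearby stationary point persists whenever $M_P$ is $C^2$-close to $M_0$ on a closed ball around $w_0$. It depends continuously on $M_P$ and has the same signature. This closeness is an open condition on instances.

The gradient in $M$ is

$$\big(\mathrm{Id}-\partial_M^2(u^\top R)\big)\big(M-M_P(w)\big).$$

Since $u$ is small, stationarity gives $M=M_P(w)$. Stationarity in $u$ then gives $R(M_P(w),w)=0$, which has a unique solution near $w_0$. At any nearby instance, the true $w$ is that solution, and the true $a$ equals $\alpha(M,w)$. The procedure therefore recovers $\beta$. Its size is $dN'+2s$. ∎

### A.7 Proof of Proposition 7

If $\nu=0$, apply Proposition 6 with $s=0$. Otherwise, some $f_{(a_0,w_0)}$ in (5) lies outside $V_0$, and near $w_0$ we may take $h_w=f_{(a_0,w)}$. If $h'_w\in V_0+\mathbb Rh_w$ on an interval, that space is constant and $\nu=0$. We may therefore choose $w_0$ so that $h_{w_0}$ and $h'_{w_0}$ are independent modulo $V_0$.

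Let $W=V_0+\operatorname{span}(h_{w_0},h'_{w_0})$ and $m=\dim W$. Choose $x_1,\dots,x_m$ at which evaluation is injective on $W$. Let $P_0$ be uniform on the points $(x_z,h_{w_0}(x_z),z)$. The first derivatives of $f$ at $(a_0,w_0)$ lie in $W$, so this defines an instance.

Put $V_1=V_0+\mathbb Ry$, which has dimension $m-1$. Since $P_0y=P_0h_{w_0}$, the space $P_0V_1$ is a hyperplane in $\mathbb R^m$ that does not contain $P_0h'_{w_0}$. Near this instance, use three stages.

1. By squared loss, obtain $P\phi$ for $\phi$ in a basis of $V_1$. Let $c$ be the unit normal to $PV_1$ with $c^\top P_0h'_{w_0}>0$. It is a smooth function of the output.
2. Minimize over $w$ the loss $c_z\int_{w_0}^wh_v(x)\,\mathrm dv$. Its expectation has derivative $c^\top Ph_w$ and positive second derivative on a small interval around $w_0$. The true residual lies in $V_1-\lambda h_w$ with $\lambda$ near one. Hence $c^\top P\rho=0$ shows that the true $w$ is the minimizer.
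3. By squared loss, obtain $Ph_w$ at this value of $w$.

The outputs determine the map $a\mapsto P\rho_{(a,w)}$. Its Jacobian has full column rank at the reference instance, so the true $a$ is its only zero near $a_0$. All three Hessians are positive definite. ∎
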